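# Lower Bounds for Adversarially Robust PAC Learning under Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Diochnos, Mahloujifar and Mahmoody showed that PAC learning under error-region adversarial risk can require exponentially many samples when the input distribution is concentrated. They asked what happens for distributions such as images, and at which perturbation budget the difficulty begins.

We show that for generic threshold concepts on integer inputs, concentration is unnecessary. Under *every* distribution, a learner with $m$ samples errs near almost every test point whose perturbations contain substantially more than $m$ points of each label. For example, under any distribution on images with $n$ eight-bit pixels, learning a typical half space against changes of one grey level takes $2^n/\mathrm{poly}(n)$ samples.

For half spaces we obtain an explicit lower bound on the whole learning curve, and the discrete Gaussian attains it. The Gaussian is therefore asymptotically an *easiest* distribution among those of the same norm. The bounds also hold for hybrid attacks that remove a $\lambda$ fraction of the training set, with $m$ replaced by $\min\{m,1/\lambda\}$.

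## 1 Introduction

An evasion adversary receives a test instance $x\gets D$ and replaces it with a point $z$ from a set $B(x)$ of allowed perturbations. Let $c$ be the ground truth and $h$ the learned hypothesis.

**Two notions of risk.** The *error-region* risk (Diochnos et al., 2018) compares $h(z)$ with the true label of $z$. The *corrupted-input* risk compares it with the label of $x$:

$$\mathsf{AdvRisk}(h)=\Pr_{x\gets D}[\exists z\in B(x): h(z)\ne c(z)],$$

$$\mathsf{CIRisk}(h)=\Pr_{x\gets D}[\exists z\in B(x): h(z)\ne c(x)].$$

The ground truth always has error-region risk zero. Its corrupted-input risk is the probability that it is not constant on $B(x)$. Under the corrupted-input notion, every VC class is learnable with a sample size nearly linear in its dimension (Montasser, 2026). The error-region notion is much harder.

**Earlier lower bounds.** The closest work is Diochnos, Mahloujifar and Mahmoody (2019), which we call DMM. It builds on the concentration attacks of Mahloujifar et al. (2019). DMM consider Normal Lévy families scaled so that $\|x\|\approx n$, and concept classes containing sufficiently close pairs. They prove three things:

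- A budget $b$ forces $2^{\Omega(b^2/n)}$ samples.
- For classes such as half spaces, at least half of the concepts are hard.
- Learning is impossible if an inverse polynomial fraction of the sample is removed and $b=\widetilde O(\sqrt n)$.

On the Boolean cube, Gourdeau et al. (2019) rule out efficient distribution-free robust learning by tailoring a distribution to a pair of concepts. Gourdeau et al. (2022) prove a $2^{\Omega(b)}$ bound for conjunctions, and hence for half spaces, against $b$ bit flips under the uniform distribution.

Each of these proofs either chooses the distribution or assumes that it is concentrated. DMM leave open the case of practical distributions, as well as the budget at which super-polynomial bounds begin. We therefore ask:

> *Is there any input distribution under which typical half spaces are easy to learn robustly? If not, what is the strongest lower bound that holds for all distributions at once?*

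### 1.1 Our Contribution

Our instances are integer vectors, as digital images and sound are. The adversary may change each coordinate by at most $r$. The target is a half space with random coefficients or, more generally, a Lipschitz score function plus a random affine term.

**Result 1: a lower bound for every distribution.** Let $N_c(x)$ count the points of $B(x)$ that carry the less frequent label. We show that a learner with $m$ samples almost always errs on $B(x)$ once $N_c(x)$ is large compared with $m$. For half spaces, a polynomial factor suffices. On a fixed grid this gives a lower bound of $(r+1)^n/\mathrm{poly}(n)$ samples. It holds for every distribution, for any fixed $\varepsilon,\delta<1$, and for all but an arbitrarily small fraction of half spaces.

**Result 2: the exact learning curve.** Suppose $\|x\|\approx n$, as in DMM. Our perturbations then have Euclidean length $O(\sqrt n)$, where the bound $2^{\Omega(b^2/n)}$ is only a constant. We compute a function $a(s)$ such that $e^{sn}$ samples leave expected risk at least $\operatorname{erf}(a(s)/\sqrt2)-o(1)$ under every such distribution. Under the discrete Gaussian, any consistent half space achieves this value. So no bound valid for all these distributions can be asymptotically larger, at any $s$.

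**Result 3: hybrid attacks.** Removing a $\lambda$ fraction of the training set limits any learner to the performance of about $1/\lambda$ samples. An exponentially small removal rate thus rules out PAC learning. For the discrete Gaussian, the exponent we obtain is exact.

**Result 4: the two risks become comparable.** In general, neither risk dominates the other. For generic targets and sample sizes below an explicit bound, we show that the error-region risk of the learned hypothesis dominates the corrupted-input risks of both the hypothesis and the ground truth. For a bounded Lipschitz constant, this covers all sub-exponential sample sizes.

The lower bounds have two steps. **(I)** We reveal everything about the target except its threshold. A sample of size $m$ then permits only $m+1$ different hypotheses. **(II)** We show that the scores of the points of $B(x)$ are spaced roughly $1/N_c(x)$ apart near the threshold. Hence $m+1$ hypotheses cover few of the possible labelings of $B(x)$.

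Step (II) is the main work. Its second moment calculation descends from the study of random subset sums (Karmarkar et al., 1986; see also Lueker, 1998). Here it must handle an arbitrary nonlinear score, and thresholds far in the tail. We use canonical paths (Jerrum and Sinclair, 1989) for this purpose. The model of a generic target follows smoothed analysis (Spielman and Teng, 2004), and our removal attack adapts that of DMM.

**Remark 1.1 (Scope).** DMM treat general metrics and concept classes, so our theorem does not contain theirs. We use more structure on the concepts in order to drop the concentration assumption. Some genericity is needed: majority functions, for instance, are exactly learnable under the uniform distribution (Gourdeau, 2023). As in DMM, adversaries are computationally unbounded.

## 2 Defining Robust Learning of Generic Concepts

**Notation.** The instance space $\mathcal X\subseteq\mathbb Z^n$ is a product of integer intervals, each with at least two points. The main cases are $\{0,\dots,Q-1\}^n$ and $\mathbb Z^n$. We write $\|\cdot\|$ for the Euclidean norm and $g$ for a standard normal variable, so $\Pr[|g|\le a]=\operatorname{erf}(a/\sqrt2)$. The ordinary risk is $\mathsf{Risk}(h)=\Pr_{x\gets D}[h(x)\neq c(x)]$.

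A learner receives $m$ independent examples from $D$, labeled by $c$. It may be randomized and may output any function $h:\mathcal X\to\{0,1\}$.

**Evasion attacks.** For an integer $r\ge1$, let

$$B(x)=\{z\in\mathcal X:\|z-x\|_\infty\le r\},\qquad \ell=2r+1.$$

This is a box whose sides have between $2$ and $\ell$ points. The adversary moves $x$ to a misclassified point of $B(x)$ whenever one exists.

**Hybrid attacks.** A *$\lambda$-removal attack* knows the target, sees the sample, and deletes at most $\lambda m$ examples before training. The evasion attack follows. We write

$$m_{\rm eff}=\min\{m,1/\lambda\}.$$

Pure evasion is the case $\lambda=0$, where $m_{\rm eff}=m$.

**Definition 2.1 (Generic threshold concepts).** Let $f:\mathcal X\to\mathbb R$ satisfy $|f(z)-f(z')|\le L\|z-z'\|_1$, and let $M>0$. Draw $w\gets\mathcal N(0,I_n)$ and, independently, $\theta$ uniformly from $[-M,M]$. The *generic concept* is

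$$c(z)=\mathbb 1[F(z)\ge\theta],\qquad\text{where } F(z)=f(z)+\langle w,z\rangle .$$

When $f=0$ and $L=0$, we call $c$ a *random half space*.

**Examples.** The function $f$ can be the output of any Lipschitz neural network. A large $L$ allows $f$ to dominate the random term. If $\|x\|$ and $M$ are $O(n)$, the random term at $x$ is typically $O(n)$. By comparison, $f(x)=L\sum_i x_i$ has order $Ln$ on Gaussian inputs of norm $n$.

**Definition 2.2 (Minority count).** For a concept $c$ and an instance $x$, let

$$N_c(x)=\min_{y\in\{0,1\}}\big|\{z\in B(x):c(z)=y\}\big|.$$

## 3 Lower Bounds under Evasion and Hybrid Attacks for Every Distribution

We first define the function that describes the learning curve. For $\beta\ge0$, put

$$\psi(\beta)=\mathbb E_g\ln\sum_{j=-r}^{r}e^{\beta gj},\qquad S(\beta)=\psi(\beta)-\beta\psi'(\beta).$$

Here $S(\beta)$ is the expected entropy of the law on $\{-r,\dots,r\}$ proportional to $e^{\beta gj}$. Since $S'=-\beta\psi''$ and $\psi''>0$, it decreases strictly from $\ln\ell$ to $0$.

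**Definition 3.1 (Reach).** For $0<s<\ln\ell$, let $a(s)=\psi'(\beta)$, where $\beta$ solves $S(\beta)=s$.

The reach decreases from $r\sqrt{2/\pi}$ as $s\to0$, to $0$ as $s\to\ln\ell$.

The main theorem is asymptotic in $n$. Its lower bounds all follow from the explicit bound in Lemma 3.3.

**Theorem 3.2 (Limits of robust learning under every distribution).** *Fix $r\ge1$. There is a $\lambda$-removal attack under which the lower bounds below hold for every learner, even one that is told $D$, $f$ and $w$.*

1. ***Bounded grids.*** *Fix $Q>r$ and $\gamma>0$. There is a constant $C$ such that the following holds for all large $n$. Let $D$ be any distribution on $\mathcal X=\{0,\dots,Q-1\}^n$, and let $c$ be a random half space with $M=\sqrt n$. Suppose*
$$m_{\rm eff}\le (r+1)^n/n^{C}.$$
*Then for all but a $\gamma$ measure of targets, $\mathsf{AdvRisk}(h)\ge1-\gamma$ with probability at least $1-\gamma$.*

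2. ***The learning curve.*** *Let $\mathcal X=\mathbb Z^n$, and let $c$ be a random half space with $M=n^{3/4}$. Let $m_{\rm eff}=e^{sn+o(n)}$ with $0<s<\ln\ell$.*

   *(a) Let $D$ be any distribution with $\|x\|\le(1+o(1))n$ with probability $1-o(1)$. Then*
   $$\mathbb E\,\mathsf{AdvRisk}(h)\ge\operatorname{erf}\big(a(s)/\sqrt2\big)-o(1).$$

   *(b) Let $D(x)\propto e^{-\|x\|^2/(2n)}$. Under any $\lambda$-removal attack, any learner that outputs a half space consistent with its data has*
   $$\mathbb E\,\mathsf{AdvRisk}(h)\le\operatorname{erf}\big(a(s)/\sqrt2\big)+o(1).$$
   *If instead $s>\ln\ell$, its expected adversarial risk is $o(1)$.*

3. ***Arbitrary score functions.*** *Let $c$ be a generic concept with $L=o(n^{1/3})$ and $M=n$. Let $D$ be any distribution supported on $\|x\|=O(n)$. If $\ln m_{\rm eff}=o(n/(L+1))$, then with probability $1-o(1)$,*
$$\mathsf{AdvRisk}(h)\ge\max\{\mathsf{CIRisk}(h),\ \mathsf{CIRisk}(c)\}-o(1).$$

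**Examples.** With $Q=256$ and $r=1$, Part 1 applies to every distribution of eight-bit images. For $r=1$, the curve in Part 2 starts at $\operatorname{erf}(1/\sqrt\pi)\approx0.575$ and reaches zero only at $3^{n+o(n)}$ samples. For $r=3$, it starts at about $0.983$ and reaches zero at $7^{n+o(n)}$ samples.

For the next two lemmas, assume $\ell\le n$ and fix an instance $x$ with $\|x\|\le R$. Put $G=L+2\sqrt{\ln n}+2$, let $k$ be an integer with $50G^2\le k<n$, and define

$$\xi=\frac{11G^2}{k}+\frac{R\sqrt{k/n}+\ell k(L+2)}{M}.$$

**Lemma 3.3 (Counting bound).** *There is a $\lambda$-removal attack, not depending on $x$, such that for every $D$ and every learner that is told $D,f,w$,*

$$\Pr\Big[N_c(x)\ge(m_{\rm eff}+1)\,\ell^k\ \text{ and }\ h=c\text{ on }B(x)\Big]\le\xi .$$

The values of $F$ on $B(x)$ cut the real line into intervals of the form $(t,t']$, together with two unbounded pieces. We call all of these *gaps*. Two thresholds label $B(x)$ identically exactly when they lie in the same gap.

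**Lemma 3.4 (Short gaps).** *Let $K\ge\ell^k$ be an integer and let $\eta=\ell^k/K$. Then*

$$\Pr\big[N_c(x)\ge K\ \text{ and the gap containing }\theta\text{ is longer than }2\eta\big]\le\xi-1/M .$$

We prove Lemma 3.4 first, then Lemma 3.3, and then the theorem.

**Proof of Lemma 3.4.** Write $B=B(x)=\prod_iB_i$. We may assume $K\le|B|$.

Let $J$ consist of $k$ coordinates on which $|x_i|$ is smallest, so that $\|x_J\|\le R\sqrt{k/n}$. For $i\in J$, choose $p_i\in\{x_i\pm\frac12\}$ so that both $p_i-\frac12$ and $p_i+\frac12$ lie in $B_i$. For $i\notin J$, put $p_i=x_i$.

Let $V=\prod_{i\notin J}B_i$. For $u\in\{\pm\frac12\}^J$, the *fiber* of $u$ is the set $\{p_J+u\}\times V\subseteq B$.

*Step 1: setting aside part of the randomness.* Let $\tau=1/(n\ell)$. Write $w=w^0+w^1$, with all coordinates of $w^0$ and $w^1$ independent centered Gaussians:

- For $i\in J$, $w_i^0=0$ and $w_i^1$ has variance $1$.
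- For $i\notin J$, $w_i^0$ has variance $1-\tau^2$ and $w_i^1$ has variance $\tau^2$.

Define

$$F^0(z)=f(z)+\langle w^0,z\rangle,\qquad Y_z=\langle w^1,z-p\rangle,\qquad\theta'=\theta-\langle w^1,p\rangle .$$

Then

$$F(z)-\theta=F^0(z)+Y_z-\theta'.\tag{1}$$

Given $w$, the variable $\theta'$ is uniform on a shift of $[-M,M]$. From now on we instead take $\theta'$ uniform on $[-M,M]$ and independent of $w$, and set $\theta=\theta'+\langle w^1,p\rangle$. This changes the joint law in total variation by at most

$$\frac{\mathbb E|\langle w^1,p\rangle|}{2M}\le\frac{\|x_J\|+\sqrt k/2+\tau R}{2M}\le\frac{R\sqrt{k/n}+\sqrt k}{M}.\tag{2}$$

*Step 2: every fiber has many points on each side.* Let $\mathcal G$ be the event that every fiber has at least $1/\eta$ points with $F^0\ge\theta'$ and at least $1/\eta$ points with $F^0<\theta'$. This event depends only on $(w^0,\theta')$.

Put $H(z)=F^0(z)+Y_z$ and $\mu=\ell(Lk+\|w^1\|_1)$. Since $w^0_J=0$, every $z=(z_J,v)\in B$ and every $u$ satisfy

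$$|H(z)-F^0(p_J+u,v)|\le\mu.\tag{3}$$

Let $t_-$ and $t_+$ be the $K$-th smallest and $K$-th largest values of $H$ on $B$, counted with multiplicity. By (1), $N_c(x)\ge K$ means $t_-<\theta'\le t_+$.

Suppose that in fact $t_-+\mu<\theta'\le t_+-\mu$. Then $K$ points have $H\ge\theta'+\mu$, and $K$ points have $H<\theta'-\mu$. Each of these two sets has at least $K/\ell^k=1/\eta$ distinct projections to $V$. By (3), $\mathcal G$ holds.

The numbers $t_\pm$ and $\mu$ depend only on $w$, and the excluded values of $\theta'$ have total length at most $2\mu$. Hence

$$\Pr[N_c(x)\ge K\text{ and not }\mathcal G]\le\frac{\mathbb E\mu}{M}\le\frac{\ell k(L+1)+1}{M}.\tag{4}$$

Also, $\|w^0\|_\infty\le2\sqrt{\ln n}$ except with probability $1/n$. Fix any $(w^0,\theta')$ satisfying this bound and $\mathcal G$. Then $F^0$ changes by at most $G-2$ along each edge of the grid, and only $w^1$ remains random.

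*Step 3: every fiber has many points near the threshold.* Identify a fiber with $V$, and let $A$ be its subset where $F^0\ge\theta'$. Join each point of $A$ to each point of $V\setminus A$ by the grid path that corrects the coordinates in increasing order.

An edge in direction $i$ on such a path determines the coordinates of the destination before $i$, and those of the origin after $i$. So it lies on at most $(|V|/|B_i|)\,|B_i|^2\le\ell|V|$ paths. Every path leaves $A$, so the number of edges leaving $A$ is at least

$$\frac{|A|\,|V\setminus A|}{\ell|V|}\ge\frac1{2\ell\eta}.$$

Each point lies on at most $2n$ edges. The fiber therefore contains at least $T=\lceil1/(4n\ell\eta)\rceil$ points with $|F^0-\theta'|\le G-2$. Choose exactly $T$ such points in every fiber, and call their union $Z$. Then $|Z|=2^kT$.

*Step 4: one of these points lands in a given window.* Let $I$ be either $[-\eta,0)$ or $[0,\eta)$. Let $E_z$ be the event $F(z)-\theta\in I$, and let $W=\sum_{z\in Z}\mathbb 1[E_z]$.

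By (1) and $\eta\le1$, the event $E_z$ says that $Y_z$ lies in a fixed interval of length $\eta$ inside $[-(G-1),G-1]$. The variable $Y_z$ is a centered Gaussian with variance between $k/4$ and $k/4+1/n$. With $q=\eta/\sqrt{\pi k/2}$, this gives

$$q\,e^{-2G^2/k}\le\Pr[E_z]\le q.\tag{5}$$

Now take $z,z'\in Z$ in the fibers of $u,u'$. Put $\rho=4\langle u,u'\rangle/k$, and let $\Sigma$ be the covariance matrix of $(Y_z,Y_{z'})$. When $\Sigma$ is nonsingular,

$$\Pr[E_z\cap E_{z'}]\le\frac{\eta^2}{2\pi\sqrt{\det\Sigma}}.$$

There are three cases.

- Suppose $|\rho|\le1/2$. The coordinates in $J$ alone give $\det\Sigma\ge(k/4)^2(1-\rho^2)$. The probability is at most $q^2/\sqrt{1-\rho^2}\le q^2(1+\rho^2)$.
- Suppose $|\rho|>1/2$ and the vectors $z-p$, $z'-p$ are linearly independent. Their doubles are integer vectors, so their Gram determinant is at least $1/16$. Every coordinate of $w^1$ has variance at least $\tau^2$, so $\det\Sigma\ge\tau^4/16$. The probability is at most $q^2k/\tau^2\le q^2kn^4$.
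- Suppose the two vectors are linearly dependent. Their coordinates in $J$ are $\pm\frac12$, so $z'-p=\pm(z-p)$. Each $z$ has at most two such partners, and the probability is at most $q$.

All fibers contribute equally to $Z$. So for independent uniform $z,z'\in Z$, the number $\rho$ is an average of $k$ independent signs. Thus $\mathbb E\rho^2=1/k$, and Hoeffding's inequality gives $\Pr[|\rho|>1/2]\le2e^{-k/8}$. Summing the three cases,

$$\frac{\mathbb E W^2}{(|Z|q)^2}\le1+\frac1k+2kn^4e^{-k/8}+\frac2{|Z|q}\le1+\frac3k .$$

The last inequality uses $k\ge\max\{200,\,200\ln n\}$ and $|Z|q\ge2^k/(4n^2\sqrt{\pi k/2})$. By Cauchy–Schwarz and (5),

$$\Pr[W=0]\le1-\frac{(\mathbb EW)^2}{\mathbb EW^2}\le1-\frac{e^{-4G^2/k}}{1+3/k}\le\frac{5G^2}k .$$

If both windows are hit, the gap containing $\theta$ has length at most $2\eta$. The probability in the lemma is therefore at most $10G^2/k+1/n$, plus the bounds (2) and (4). Since $1/n\le G^2/k$ and $\sqrt k+2\le\ell k$, the total is at most $\xi-1/M$. ∎

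**Proof of Lemma 3.3.** The attacker sorts the training examples by their score $F$, breaking ties by position. In this order, the labels are zeros followed by ones. It marks every $(\lfloor\lambda m\rfloor+1)$-th example. The number of marks is

$$m^*=\Big\lfloor\frac m{\lfloor\lambda m\rfloor+1}\Big\rfloor\le m_{\rm eff}.$$

The marks split the other examples into runs numbered $0,\dots,m^*$, each of size at most $\lambda m$. If exactly $i$ marked examples have label $0$, the attacker deletes run $i$. Every surviving example before that run has label $0$, and every one after it has label $1$.

Fix $w$, the unlabeled training instances and the learner's coins. The threshold $\theta$ is still uniform, and the learner's input depends on it only through $i$. So as $\theta$ varies, the learner outputs at most $m^*+1$ different hypotheses. Each of them agrees with $c$ on $B(x)$ for the thresholds of at most one gap.

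Take $K=(m^*+1)\ell^k$, so that $\eta=1/(m^*+1)$. Among these $m^*+1$ gaps, those of length at most $2\eta$ have total length at most $2$. They contain $\theta$ with probability at most $1/M$. Lemma 3.4 accounts for the longer gaps. ∎

**Proof of Theorem 3.2.** We use the attack of Lemma 3.3. Averaging that lemma over $x\gets D$ gives

$$\mathbb E\,\mathsf{AdvRisk}(h)\ge\Pr_{c,x}\big[N_c(x)\ge(m_{\rm eff}+1)\ell^k\big]-\xi-\Pr_x[\|x\|>R].\tag{6}$$

**Proving Part 1.** Take $R=Q\sqrt n$ and $k=\lceil C_0\ln n\rceil$. Here $G^2=(4+o(1))\ln n$. For a large enough constant $C_0$, we therefore have $k\ge50G^2$ and $\xi\le\gamma^3/2$ for all large $n$. The factor $\ell^k$ is polynomial in $n$.

Fix $x$, and let $z$ be uniform on $B(x)$, with mean $\bar z$. Given $w$, the variable $\langle w,z-\bar z\rangle$ is a sum of independent centered terms. Its variance is at least $\|w\|^2/4$, and the third absolute moments of its terms sum to at most $r^3\sum_i|w_i|^3$.

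With probability $1-o(1)$ over $w$, these quantities are $\Omega(n)$ and $O(n)$ respectively. By the Berry–Esseen theorem, the distribution function of $\langle w,z-\bar z\rangle$ is then within $O(n^{-1/2})$ of that of a centered Gaussian of variance $\Omega(n)$.

Moreover, $\mathbb E(\theta-\langle w,\bar z\rangle)^2\le(1+Q^2)n$. It follows that $N_c(x)/|B(x)|$ is bounded away from zero in probability, uniformly in $x$. Since $|B(x)|\ge(r+1)^n$,

$$\Pr_{c,x}\big[N_c(x)\ge(r+1)^n/n\big]=1-o(1).$$

Choose $C$ so that $(m_{\rm eff}+1)\ell^k\le(r+1)^n/n$. Then (6) gives $\mathbb E[1-\mathsf{AdvRisk}(h)]\le\gamma^3$ for large $n$. Markov's inequality, applied first over the target and then over the training process, completes this part.

**Proving Part 2(a).** Let $\Delta=\{-r,\dots,r\}^n$, and let $t_K$ be the $K$-th largest value of $\langle w,v\rangle$ over $v\in\Delta$. We claim that for any integers $K=e^{sn+o(n)}$,

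$$t_K/n\to a(s)\quad\text{in probability}.\tag{7}$$

The estimates that follow hold with probability $1-o(1)$ over $w$, by the law of large numbers. Let $\beta$ solve $S(\beta)=s$. Then

$$Ke^{\beta t_K}\le\sum_{v\in\Delta}e^{\beta\langle w,v\rangle}=\prod_{i=1}^n\sum_{j=-r}^re^{\beta w_ij}=e^{n\psi(\beta)+o(n)}.$$

Hence $t_K\le n\psi'(\beta)+o(n)$.

For the other direction we use the standard exponential tilting argument. Fix $0<\beta'<\beta$, and draw $v$ with probability proportional to $e^{\beta'\langle w,v\rangle}$. The coordinates of $v$ are independent. The sum $\langle w,v\rangle$ has mean $n\psi'(\beta')+o(n)$ and variance at most $r^2\|w\|^2=O(n)$.

By Chebyshev's inequality, at least half of the mass lies on vectors with $\langle w,v\rangle=n\psi'(\beta')+o(n)$. Each such vector has mass $e^{-nS(\beta')+o(n)}$. Since $S(\beta')>s$, there are more than $K$ of them. Thus $t_K\ge n\psi'(\beta')-o(n)$, and letting $\beta'\to\beta$ proves (7).

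Because $\Delta=-\Delta$,

$$N_c(x)\ge K\iff-t_K<\theta-\langle w,x\rangle\le t_K.\tag{8}$$

Given $x$, the variable $\langle w,x\rangle$ is $\mathcal N(0,\|x\|^2)$. Also $\theta=o(n)$. So (7) and (8) imply

$$\Pr_{c,x}[N_c(x)\ge K]\ge\operatorname{erf}\big(a(s)/\sqrt2\big)-o(1),\tag{9}$$

with equality up to $o(1)$ when $\|x\|/n\to1$ in probability.

Finally, take $R=2n$ and $k=\lceil\ln^2n\rceil$. Then $\xi=o(1)$ and $(m_{\rm eff}+1)\ell^k=e^{sn+o(n)}$. Combining (6) and (9) proves this part.

**Proving Part 2(b).** The coordinates of $x$ are independent, with second moment $(1+o(1))n$ and fourth moment $O(n^2)$. So $\|x\|/n\to1$ in probability. For $\|x\|\le2n$ and $v\in\Delta$, the formula for $D$ gives

$$D(x)\le\Lambda\,D(x+v),\qquad\text{where }\Lambda=e^{2r\sqrt n+r^2/2}.\tag{10}$$

We use Vapnik's relative deviation bound (Anthony and Shawe-Taylor, 1993) in the following form. For a class of VC dimension $d$ and $m>d$ samples, with probability $1-\delta$, every member has risk at most twice its empirical risk plus $O((d\ln m+\ln(1/\delta))/m)$.

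The output $h$ errs on at most a $\lambda$ fraction of the original sample. So with probability $1-1/n$ we have $\mathsf{Risk}(h)\le\alpha$, for a deterministic $\alpha=e^{-sn+o(n)}$. Fix such an $h$. By (10), every $v\in\Delta$ satisfies

$$\Pr_x\big[\|x\|\le2n\text{ and }h(x+v)\ne c(x+v)\big]\le\Lambda\alpha.\tag{11}$$

If $s>\ln\ell$, a union bound over $\Delta$ finishes the proof. For $s<\ln\ell$, put $K=\lfloor1/(n\Lambda\alpha)\rfloor=e^{sn+o(n)}$.

Order $\Delta$ in two ways: by inner product with the weight vector of $c$, and by inner product with that of $h$. Break ties by a fixed rule. Let $\mathcal T$ consist of the first $K$ and last $K$ vectors of each order. Then $|\mathcal T|\le4K$, and $\mathcal T$ does not depend on $x$.

We claim that if $N_c(x)<K$ and $h$ errs on $B(x)$, then $h$ errs on $x+\mathcal T$. Let $y$ be the minority label, and put

$$P_c=\{v\in\Delta:c(x+v)=y\},\qquad P_h=\{v\in\Delta:h(x+v)=y\}.$$

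Each set is an initial or final segment of its own order, and $|P_c|<K$.

- If $|P_h|\le K$, both sets lie in $\mathcal T$, and so does their nonempty symmetric difference.
- If $|P_h|>K$, then $P_h$ has at least $K$ members in $\mathcal T$, and one of them lies outside $P_c$.

This proves the claim. Summing (11) over $\mathcal T$ now gives

$$\mathsf{AdvRisk}(h)\le\Pr_x[N_c(x)\ge K]+\Pr_x[\|x\|>2n]+4/n .$$

Take expectations and apply the equality case of (9).

**Proving Part 3.** We first show that a positive minority count is usually very large. Fix $x$ and an integer $j\le n$, and put $\mu_j=\sum_{i\le j}(L+|w_i|)$.

Start at a maximizer of $F$ on $B(x)$. In each of the first $j$ coordinates, choose a unit step that stays in the box. Applying all subsets of these steps produces $2^j$ points whose scores are within $\mu_j$ of the maximum. The same holds at the minimum.

So if $0<N_c(x)<2^j$, then $\theta$ lies in one of two intervals of length $\mu_j$ that depend only on $w$. Hence

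$$\Pr[0<N_c(x)<2^j]\le\frac{\mathbb E\mu_j}M\le\frac{j(L+1)}M.\tag{12}$$

Since $L=o(n^{1/3})$, we can choose $k$ with $G^2=o(k)$ and $k(L+1)=o(n)$. Then $\xi=o(1)$. Take $j=\lceil\log_2((m_{\rm eff}+1)\ell^k)\rceil$, which is $o(n/(L+1))$.

Call $x$ *exceptional* if $c$ is not constant on $B(x)$ and yet $h=c$ on $B(x)$. By Lemma 3.3 and (12), the exceptional points have expected measure $o(1)$. By Markov's inequality, their measure is $o(1)$ with probability $1-o(1)$.

Consider any other $x$. If $c$ is not constant on $B(x)$, the error-region loss of $h$ at $x$ is $1$. If $c$ is constant there, the two losses of $h$ coincide, and the corrupted-input loss of $c$ is $0$. In both cases, the error-region loss of $h$ is at least each of the two corrupted-input losses. Averaging over $x$ completes the proof. ∎

## 4 Extensions

**An upper bound for every distribution.** Part 3 determines the best achievable risk up to a factor of two. Montasser (2026, Corollary 1) gives a learner for any class $\mathcal C$ of VC dimension $d$ and any perturbation sets. With probability $1-\delta$, its output satisfies

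$$\mathsf{CIRisk}(h)\le\inf_{h'\in\mathcal C}\mathsf{CIRisk}(h')+O\Big(\sqrt{(d\ln^2m+\ln(1/\delta))/m}\Big).$$

For a known $f$, our concepts are half spaces in the features $(f(z),z)$, so $d\le n+2$. If $h(z)\ne c(z)$, then one of these two labels differs from $c(x)$. Therefore $m=n^2$ samples give, with probability $1-o(1)$,

$$\mathsf{AdvRisk}(h)\le\mathsf{CIRisk}(h)+\mathsf{CIRisk}(c)\le2\,\mathsf{CIRisk}(c)+o(1).\tag{13}$$

In the setting of Part 3 with $\lambda=0$, the optimal expected risk thus lies between $\mathbb E\,\mathsf{CIRisk}(c)$ and twice that value, up to $o(1)$. This holds for all sample sizes from $n^2$ to $e^{o(n/(L+1))}$.

**The threshold for Euclidean budgets.** Take the random half spaces of Part 2, and any distribution on $\mathbb Z^n$ with $\|x\|/n\to1$ in probability. Use DMM's parameters $\varepsilon=0.9$ and $\delta=0.49$, with the failure probability also averaged over the target.

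- A Euclidean ball of radius $3\sqrt n$ contains the box with $r=3$. By Part 2(a), for a small fixed $s>0$, a learner with $e^{sn}$ samples has expected risk at least $0.98$. Its risk then exceeds $0.9$ with probability at least $0.8$.
- At radius $\sqrt n/4$, the label can change only if $|\langle w,x\rangle-\theta|\le\|w\|\sqrt n/4$. This has probability $\Pr[|g|\le1/4]+o(1)<0.198$. By (13), $n^2$ samples give expected risk below $0.4$, and hence failure probability below $0.45$.

So under every such distribution, the sample complexity passes from polynomial to exponential between the budgets $\sqrt n/4$ and $3\sqrt n$. For typical half spaces, this answers DMM's threshold question up to a constant factor.

**Randomized predictors.** Suppose $h$ uses fresh randomness after the perturbation is chosen. Let $\bar h(z)$ be its more likely answer at $z$. Wherever $\bar h$ errs, $h$ errs with probability at least $1/2$. Applying Parts 1 and 2(a) to $\bar h$ gives the same sample bounds for $h$, with the risk halved. In Part 1, the resulting risk is arbitrarily close to that of a coin toss.

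**Other training data.** The proof of Lemma 3.3 uses only that, given $w$, the training instances are independent of $\theta$. The lower bounds therefore persist if the training data come from another distribution, or are chosen by the learner as non-adaptive membership queries.

## 5 Conclusion and Open Questions

For generic threshold concepts, the exponential cost of error-region robustness is present under every distribution in which the adversary can often reach the decision boundary. Our lower bound is governed by the number of perturbations on the minority side of that boundary. For half spaces under the discrete Gaussian, this count gives the exact asymptotic risk, both for limited samples and for removal attacks.

**Open questions.** The exact curve is proved for $\ell_\infty$ perturbations. For Euclidean budgets we located only the order of the threshold, and it would be useful to have Lemma 3.4 for Euclidean and Hamming balls.

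Lemma 3.3 is explicit, but its constants are too weak to give meaningful numbers at the dimensions of common image benchmarks. A sharper estimate would turn Part 1 into a numerical statement about those datasets.

Finally, a factor of two separates Part 3 from (13). We do not know whether, for random half spaces, polynomially many samples achieve risk $\mathsf{CIRisk}(c)+o(1)$ under every distribution.
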